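# The Fischer-Burmeister Function without the Jordan Identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Tunçel and Xiu proved that the Fischer-Burmeister (FB) function of a Euclidean Jordan algebra and the gradient of its squared norm are Lipschitz continuous. We prove both theorems without the Jordan identity, assuming instead that every sum of two squares has a square root with positive semidefinite Lyapunov operator. We construct non-Jordan algebras of this kind. We then consider continuous cone-valued operations on a Euclidean space that satisfy three identities of $\sqrt{a^2+b^2}$. Such an operation is nonexpansive, or yields a complementarity function, exactly when it is the map $(x^2+y^2)^{1/2}$ of a Euclidean Jordan algebra.

**Key words:** *Fischer-Burmeister function, Euclidean Jordan algebra, nonassociative algebra, Lipschitz continuity*

**Mathematics Subject Classification:** *90C33, 17C20; 26B35, 39B52*

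## 1 Introduction

The scalar FB function $a+b-\sqrt{a^2+b^2}$ turns the conditions $a\ge0$, $b\ge0$, $ab=0$ into one equation [6]. On a Euclidean Jordan algebra $\mathcal J$ with cone of squares $K$, its counterpart and the associated merit function are

$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{1/2},\qquad \Psi_{FB}:=\tfrac12\|\Phi_{FB}\|^2. \tag{1.1}$$

Gowda, Sznajder and Tao [8] proved that $\Phi=\Phi_{FB}$ is a *C-function*, meaning that

$$\Phi(x,y)=0\iff x\in K,\ y\in K,\ \langle x,y\rangle=0. \tag{1.2}$$

Differentiability of $\Psi_{FB}$ is due to Liu, Zhang and Wang [13]. Lipschitz continuity of $\nabla\Psi_{FB}$ was obtained for symmetric matrices by Sim, Sun and Ralph [17], and for second-order cones by Chen, Sun and Sun [4]. Kong, Tunçel and Xiu [11] then showed that $\Phi_{FB}$ and $\nabla\Psi_{FB}$ are Lipschitz on every Euclidean Jordan algebra.

The proof in [11] rests on the spectral and Peirce decompositions, hence on the Jordan identity. Formula (1.1), however, needs only a product and a square root. This suggests the question:

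> Which properties of the FB function depend on the Jordan identity?

Our answer has three parts.

1. *Neither Lipschitz theorem does.* Keep the other axioms of a Euclidean Jordan algebra, and suppose that each $x^2+y^2$ has a square root whose multiplication operator is positive semidefinite. We call such algebras Pythagorean. On all of them $\Phi_{FB}$ and $\nabla\Psi_{FB}$ are globally Lipschitz (Theorems 3.2 and 3.3).

2. *The C-function property does, and so does the Lipschitz constant $1$ for $(x^2+y^2)^{1/2}$.* Each of these forces a Jordan structure. No product need be given in advance: it is enough to start from a continuous cone-valued operation satisfying the identities (P1)–(P3) of Section 4 (Theorem 4.1).

3. *There are many non-Jordan Pythagorean algebras.* Gluing two Pythagorean algebras along their identity elements gives another one (Theorem 5.1). In non-Jordan examples the Lipschitz constant of $(x^2+y^2)^{1/2}$ can be arbitrarily close to $1$ (Proposition 5.2).

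Theorem 4.1 is a metric characterization of Euclidean Jordan algebras. Earlier characterizations use homogeneity and self-duality (the Koecher–Vinberg theorem [5], on which our proof ends), gauge-reversing maps [15, 18], sequential products [19], or homogeneity and pure transitivity [1]. An axiomatic study of associative homogeneous operations on scalars goes back to Bohnenblust [3].

Section 2 develops an order property of the square root that replaces spectral theory. Sections 3, 4 and 5 treat the three parts above, and Section 6 contains final remarks.

## 2 Preliminaries

Throughout, $\mathcal J$ is a real inner product space of finite dimension $n\geq1$, and $\|(x,y)\|^2:=\|x\|^2+\|y\|^2$. The dual of a cone $K$ is $K^*$. Every product $\circ$ is bilinear and has an identity element $e$. We write $x^2:=x\circ x$, and $\mathcal L_xy:=x\circ y$ is the Lyapunov operator. A Euclidean Jordan algebra is defined by:

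(i) $x\circ y=y\circ x$ for all $x,y$;

(ii) $\mathcal L_x\mathcal L_{x^2}=\mathcal L_{x^2}\mathcal L_x$ for all $x$ (the Jordan identity);

(iii) every $\mathcal L_x$ is symmetric.

Algebras with (i) and (iii) are known as metrized commutative algebras; see [7].

**Definition 2.1.** An algebra satisfying (i) and (iii) is *Pythagorean* if every $x^2+y^2$ is the square of some element of

$$K:=\{a\in\mathcal J:\mathcal L_a\succeq0\}. \tag{2.1}$$

In an algebra satisfying only (i), a *root cone* is a closed convex cone $K$ with $e\in\operatorname{int}K$ such that every $x^2+y^2$ is the square of exactly one element of $K$. This element is denoted by $(x^2+y^2)^{1/2}$.

Euclidean Jordan algebras are Pythagorean, since there (2.1) is the cone of squares [5, Theorem III.2.1]. In general $K$ differs from

$$C:=\{x^2:x\in\mathcal J\}.$$

Part (b) below extends the operator monotonicity of the matrix square root.

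**Lemma 2.2.** *Let $K$ be a root cone.*

(a) *$C$ is a closed convex cone, and squaring is a homeomorphism of $K$ onto $C$. It restricts to a diffeomorphism of $\operatorname{int}K$ onto $\operatorname{int}C$. In particular, $\mathcal L_c$ is invertible for $c\in\operatorname{int}K$.*

(b) *If $c\in K$, $x\in\mathcal J$ and $c^2-x^2\in C$, then $c-x\in K$.*

(c) *$\Phi_{FB}(x,y)=0$ if and only if $x,y\in K$ and $x\circ y=0$.*

*Proof.* (a) By definition $C$ is a convex cone and squaring is a bijection $K\to C$. As $a^2\ne0$ on $K\setminus\{0\}$, there is $\nu>0$ with $\|a^2\|\ge\nu\|a\|^2$ on $K$. Hence $C$ is closed and the square root is continuous.

If $c\in\operatorname{int}K$ and $c\circ h=0$, then $(c+th)^2=(c-th)^2$, and uniqueness for small $t$ gives $h=0$. So squaring is a local diffeomorphism at $c$, and $c^2\in\operatorname{int}C$. Conversely, the square root maps $\operatorname{int}C$ into $\operatorname{int}K$ by invariance of domain.

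(b) First let $c\in\operatorname{int}K$. If $a\in\partial K$, then $a^2\in\partial C$, so some nonzero linear functional $\ell$ is nonnegative on $C$ and vanishes at $a^2$. The bilinear form $\ell(u\circ v)$ is positive semidefinite, whence $\ell(c\circ a)=0$. Therefore $\mathcal L_ca\notin\operatorname{int}C$.

Thus the convex set $\mathcal L_c^{-1}(\operatorname{int}C)$ avoids $\partial K$. Since it contains $c$, it lies in $K$, and so $\mathcal L_c^{-1}C\subseteq K$. The claim follows from

$$2\mathcal L_c(c-x)=(c-x)^2+(c^2-x^2)\in C.$$

For arbitrary $c\in K$, apply this to the interior point $(c^2+\varepsilon^2e)^{1/2}$ and let $\varepsilon\to0$.

(c) Let $a=(x^2+y^2)^{1/2}$. If $x+y=a$, squaring gives $x\circ y=0$, and (b) gives $x=a-y\in K$ and $y=a-x\in K$. The converse follows from uniqueness of the root. □

In a Pythagorean algebra we rescale the inner product so that $\|e\|=1$. This changes none of the Lipschitz constants considered here. We fix $M$ such that $\|x\circ y\|\le M\|x\|\|y\|$ for all $x,y$.

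**Lemma 2.3.** *In a Pythagorean algebra, (2.1) is a root cone and $K^*=C$. Moreover:*

(a) *$\|(x^2+y^2)^{1/2}\|=\|(x,y)\|$;*

(b) *$M^2\|u\|^2e-u^2\in C$ for every $u$;*

(c) *$\|(a^2+\varepsilon^2e)^{1/2}-a\|\le\varepsilon$ for $a\in K$ and $\varepsilon>0$.*

*Proof.* Let $a,b\in K$ with $a^2=b^2$, and put $h=a-b$. Then $(\mathcal L_a+\mathcal L_b)h=0$, so $\mathcal L_ah=\mathcal L_bh=0$ by semidefiniteness. Hence $h^2=0$ and $\|h\|^2=\langle h^2,e\rangle=0$. So $K$ is a root cone. Since $\langle a,x^2\rangle=\langle x,\mathcal L_ax\rangle$, we have $K=C^*$, and therefore $K^*=C$.

Part (a) follows from $\|x\|^2=\langle x^2,e\rangle$.

For (b), let $k\in K$. Then

$$\|k\|^2=\|\mathcal L_ke\|^2\le\|\mathcal L_k\|\langle e,\mathcal L_ke\rangle\le M\|k\|\langle k,e\rangle.$$

Thus $\langle k,u^2\rangle\le M\|k\|\|u\|^2\le M^2\|u\|^2\langle k,e\rangle$, which proves (b).

For (c), put $c=(a^2+\varepsilon^2e)^{1/2}$. Lemma 2.2(b) gives $c-\varepsilon e\in K$, so $\mathcal L_c+\mathcal L_a\succeq\varepsilon I$. Now use $(\mathcal L_c+\mathcal L_a)(c-a)=\varepsilon^2e$. □

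## 3 Lipschitz Continuity on Pythagorean Algebras

In this section the algebra is Pythagorean, and $a(z):=(x^2+y^2)^{1/2}$ for $z=(x,y)$. We first prove a Lipschitz estimate with a logarithmic loss. It resembles Kato's estimate for the operator absolute value [10], and the dyadic summation is the classical one for Zygmund's class [20].

**Lemma 3.1.** *If $\|z\|,\|z'\|\le1$ and $0<\delta:=\|z-z'\|\le1$, then*

$$\|a(z)-a(z')\|\le M\delta\big(3+M\lceil\log_2(1/\delta)\rceil\big).$$

*Proof.* Write $z'=z+\delta(u,v)$ with $\|(u,v)\|=1$, and let $f(t):=a(z+t(u,v))$. For $t>0$ put

$$c:=(f(t)^2+M^2t^2e)^{1/2},\qquad m:=\tfrac12(f(0)+f(2t)).$$

Since $\frac12(f(0)^2+f(2t)^2)=f(t)^2+t^2(u^2+v^2)$, Lemma 2.3(b) gives

$$c^2-m^2=t^2(M^2e-u^2-v^2)+\tfrac14(f(0)-f(2t))^2\in C.$$

Hence $c-m\in K$ by Lemma 2.2(b).

Fix a unit vector $p\in C=K^*$, and let $D(t):=\langle p,f(t)-f(0)\rangle/t$. By Lemma 2.3(c),

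$$D(2t)-D(t)=\frac{\langle p,m-f(t)\rangle}{t}\le\frac{\langle p,c-f(t)\rangle}{t}\le M.$$

By Lemma 2.3(a), $|D(t)|\le(2+t)/t\le3$ for $t\ge1$. With $N:=\lceil\log_2(1/\delta)\rceil$ we obtain

$$D(\delta)\ge D(2^N\delta)-NM\ge-3-NM.$$

Exchanging $z$ and $z'$ gives

$$|\langle p,a(z)-a(z')\rangle|\le\delta(3+NM)\|p\|\qquad(p\in C).$$

Finally, any unit vector $q$ equals $\frac14(e+q)^2-\frac14(e-q)^2$. The norms of these two elements of $C$ add up to at most $M$, and the lemma follows. □

The logarithm can be removed because semialgebraic functions cannot grow logarithmically. We use two standard facts [2]. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic function on $(0,1]$ either vanishes near $0$ or is asymptotic there to $c\delta^q$ with $c\ne0$ and $q$ rational.

**Theorem 3.2.** *On every Pythagorean algebra, $(x^2+y^2)^{1/2}$ is globally Lipschitz, with a constant $\gamma$ depending only on $n$ and $M$. Hence $\Phi_{FB}$ is globally Lipschitz.*

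*Proof.* Identify $\mathcal J$ isometrically with $\mathbb R^n$, with $e$ the first basis vector. The Pythagorean products with bound $M$ form a semialgebraic set of structure constants. For $0<\delta\le1$, let $\omega(\delta)$ be the supremum of $\|a(z)-a(z')\|/\delta$ over all these products and all $z,z'$ in the unit ball at distance $\delta$.

The function $\omega$ is semialgebraic, and $\omega(\delta)=O(\log(1/\delta))$ as $\delta\to0$ by Lemma 3.1. Its exponent $q$ therefore cannot be negative. So $\omega\le\gamma$ on some interval $(0,\delta_0]$.

Any two distinct points can be scaled by a common positive factor so that they lie in the unit ball at distance at most $\delta_0$. As $a$ is positively homogeneous, it is $\gamma$-Lipschitz everywhere. □

For the gradient we use the smoothing of [11]. There, bounds on the inverse Lyapunov operator lead to Lipschitz continuity of the root. Here we deduce those bounds from Theorem 3.2.

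**Theorem 3.3.** *On every Pythagorean algebra, $\Psi_{FB}$ is differentiable and $\nabla\Psi_{FB}$ is globally Lipschitz, with a constant depending only on $n$ and $M$.*

*Proof.* By Lemma 2.3(a),

$$\Psi_{FB}(x,y)=\tfrac12\|x+y\|^2+\tfrac12\|(x,y)\|^2-R(x,y),\qquad R(x,y):=\langle x+y,a(x,y)\rangle.$$

It suffices to treat $R$. For $\varepsilon>0$ let

$$c:=(x^2+y^2+\varepsilon^2e)^{1/2},\qquad R_\varepsilon(x,y):=\langle x+y,c\rangle.$$

Both are smooth in $(x,y)$ by Lemma 2.2(a). Since $c=a(x,a(y,\varepsilon e))$, it is $\gamma$-Lipschitz in $x$, and likewise in $y$. Its partial derivatives therefore satisfy

$$\|\mathcal L_c^{-1}\mathcal L_x\|\le\gamma,\qquad\|\mathcal L_c^{-1}\mathcal L_y\|\le\gamma.$$

Applying these operators to $e$ shows that $w:=\mathcal L_c^{-1}(x+y)$ has norm at most $2\gamma$.

Let primes denote derivatives along a unit vector $(u,v)$. Then $\|c'\|\le\sqrt2\gamma$ and $c\circ c''=u^2+v^2-(c')^2$. Because $\mathcal L_c$ is symmetric,

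$$R_\varepsilon''=2\langle u+v,c'\rangle+\langle w,u^2+v^2-(c')^2\rangle.$$

Thus $|R_\varepsilon''|\le\rho:=4\gamma+2\gamma M(1+2\gamma^2)$, and $\nabla R_\varepsilon$ is $\rho$-Lipschitz.

Also $\nabla R_\varepsilon(0,0)=(\varepsilon e,\varepsilon e)$, and $R_\varepsilon\to R$ locally uniformly by Lemma 2.3(c). By the Arzelà–Ascoli theorem, the gradients converge locally uniformly along a sequence $\varepsilon\to0$. Hence $R$ is differentiable with a $\rho$-Lipschitz gradient. □

## 4 A Characterization of Euclidean Jordan Algebras

We now assume no product. Let $K\subseteq\mathcal J$ be a closed convex cone with nonempty interior. A *Pythagorean sum* is a continuous map $\oplus:\mathcal J\times\mathcal J\to K$ such that, for all $x,y,z\in\mathcal J$, $a\in K$ and $\alpha,\beta\in\mathbb R$:

(P1) $(x\oplus y)\oplus z=x\oplus(y\oplus z)$;

(P2) $a\oplus0=a$;

(P3) $(\alpha x+\beta y)\oplus(\beta x-\alpha y)=\sqrt{\alpha^2+\beta^2}\,(x\oplus y)$.

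For every root cone, $(x^2+y^2)^{1/2}$ is a Pythagorean sum.

**Theorem 4.1.** *For a Pythagorean sum, the following are equivalent.*

(a) *$\|x\oplus y-x'\oplus y'\|\le\|(x,y)-(x',y')\|$ for all $x,y,x',y'$.*

(b) *$\|x\oplus0-x'\oplus0\|\le\|x-x'\|$ for all $x,x'$.*

(c) *$\Phi(x,y):=x+y-(x\oplus y)$ satisfies (1.2).*

(d) *With its given inner product, $\mathcal J$ carries a Euclidean Jordan algebra structure for which $K$ is the cone of squares and $x\oplus y=(x^2+y^2)^{1/2}$.*

The proof uses three lemmas. The first recovers a product from the operation.

**Lemma 4.2.** *Let $\oplus$ be a Pythagorean sum and $e\in\operatorname{int}K$. There is a commutative product with identity $e$ for which $K$ is a root cone and $x\oplus y=(x^2+y^2)^{1/2}$.*

*Proof.* Taking $\alpha=0$ in (P3) shows that $\oplus$ is commutative and that $tx\oplus ty=|t|(x\oplus y)$. Taking $y=0$ shows that $\alpha a\oplus\beta a=\sqrt{\alpha^2+\beta^2}\,a$ for $a\in K$. So $(K,\oplus,0)$ is a commutative monoid, and the action $t*a:=\sqrt t\,a$ of $\mathbb R_+$ obeys both distributive laws.

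Suppose $a\oplus c=b\oplus c$ in $K$. By induction, $\sqrt m\,a\oplus c=\sqrt m\,b\oplus c$ for every positive integer $m$. Dividing by $\sqrt m$ and letting $m\to\infty$ gives $a=b$.

The monoid is thus cancellative, so its formal differences form a real vector space $W$ (Rådström's construction [14]). We obtain an injection $j:K\to W$ whose image spans $W$, with

$$j(a\oplus b)=j(a)+j(b),\qquad j(ta)=t^2j(a)\quad(t\ge0).$$

Put $Q(x):=j(x\oplus0)$. Then $Q(tx)=t^2Q(x)$ and $Q(x)+Q(y)=j(x\oplus y)$. Now (P3) reads

$$Q(\alpha x+\beta y)+Q(\beta x-\alpha y)=(\alpha^2+\beta^2)(Q(x)+Q(y)). \tag{4.1}$$

For $\alpha=\beta=1$ this is the parallelogram law. As in [9], it follows that $B(x,y):=\frac14(Q(x+y)-Q(x-y))$ is symmetric and biadditive, with $B(x,x)=Q(x)$. Expanding (4.1) with $(\alpha,\beta)=(t,1)$ gives $B(tx,y)=B(x,ty)$. Hence

$$B(t^2x,y)=B(tx,ty)=t^2B(x,y),$$

so $B$ is bilinear and $W$ is finite dimensional.

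The convex cone $Q(\mathcal J)=j(K)$ spans $W$, so it has interior in $W$. Since it is a polynomial image of $\mathcal J$, we get $\dim W\le n$. If $B(e,h)=0$, then $Q(e+th)=Q(e-th)$, and $h=0$ because $Q=j$ is injective on $K$. So $B(e,\cdot):\mathcal J\to W$ is bijective.

Define $x\circ y$ by $B(e,x\circ y)=B(x,y)$. This product is commutative with identity $e$. For $a\in K$, the equation $a^2=x^2+y^2$ means $j(a)=j(x\oplus y)$, that is, $a=x\oplus y$. □

The second lemma uses two classical results about a self-dual cone $K$. Let $\mathfrak g$ be the Lie algebra of its linear automorphism group.

* If $\langle Ax,y\rangle=0$ for all orthogonal $x,y\in K$, then $A\in\mathfrak g$ (Schneider and Vidyasagar [16], applied to $\pm A$).
* If $K$ is also homogeneous, then it is the cone of squares of a Euclidean Jordan product for the given inner product. The Lyapunov operators of this product are exactly the symmetric elements of $\mathfrak g$ (Koecher–Vinberg; see [5, Section III.3]).

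**Lemma 4.3.** *Let $K$ be a root cone for a commutative product $\circ$, and suppose that*

$$K=K^*,\qquad x\circ y=0\ \text{ whenever } x,y\in K \text{ and } \langle x,y\rangle=0. \tag{4.2}$$

*Then $K$ is the cone of squares of a Euclidean Jordan product $\bullet$, and $x\circ y=T(x\bullet y)$ for an invertible linear map $T$.*

*Proof.* For $p\in\mathcal J$, define a symmetric operator $A_p$ by $\langle A_px,y\rangle=\langle p,x\circ y\rangle$. By (4.2), $A_p\in\mathfrak g$.

For $c\in\operatorname{int}K$, the derivative of $p\mapsto\exp(A_p)c$ at $0$ is $\mathcal L_c^{\mathsf T}$, which is invertible. So every orbit of the automorphism group in $\operatorname{int}K$ is open. By connectedness there is only one orbit, and $K$ is homogeneous.

Let $\bullet$ be the Koecher–Vinberg product. Then $A_px=(Sp)\bullet x$ for a linear map $S$, and

$$\langle p,x\circ y\rangle=\langle Sp,x\bullet y\rangle.$$

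Take $T=S^{\mathsf T}$. It is surjective because $x=x\circ e=T(x\bullet e)$. □

For matrices, the third lemma is a form of the Wigner–Yanase–Lieb concavity theorem [12]. The following Perron–Frobenius argument covers all Euclidean Jordan algebras.

**Lemma 4.4.** *On a Euclidean Jordan algebra, $(x^2+y^2)^{1/2}$ is $1$-Lipschitz.*

*Proof.* Let $P_x:=2\mathcal L_x^2-\mathcal L_{x^2}$. Recall from [5, Chapters II–III] that $P_xe=x^2$ and $P_xK\subseteq K$. For $c\in\operatorname{int}K$, the operator $P_c$ is positive definite with inverse $P_{c^{-1}}$.

Take $c=(x^2+y^2+\varepsilon^2e)^{1/2}$ with $\varepsilon>0$. The operator $P_c^{-1}(P_x+P_y+\varepsilon^2I)$ preserves $K$ and fixes $e$. It therefore preserves $(K-e)\cap(e-K)$, a compact neighborhood of $0$, so its eigenvalues have modulus at most $1$. Consequently

$$P_x+P_y+\varepsilon^2I\preceq P_c.$$

Adding $\mathcal L_{x^2}+\mathcal L_{y^2}+\varepsilon^2I=\mathcal L_{c^2}$ yields $\mathcal L_x^2+\mathcal L_y^2\preceq\mathcal L_c^2$. So the Jacobian $\mathcal L_c^{-1}[\mathcal L_x\ \ \mathcal L_y]$ of $c$ has norm at most $1$. Let $\varepsilon\to0$. □

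*Proof of Theorem 4.1.* Lemma 4.4 gives (d)⇒(a), the implication (a)⇒(b) is trivial, and (d)⇒(c) is in [8].

Take a product as in Lemma 4.2. By Lemma 4.3, condition (4.2) implies (d), since $T$ does not affect the equation $a^2=x^2+y^2$. It remains to derive (4.2) from (b) and from (c).

Put $|x|:=x\oplus0$ and $x_\pm:=\frac12(|x|\pm x)$. By Lemma 2.2(b) and $|x|^2=x^2$,

$$x=x_+-x_-,\qquad x_\pm\in K,\qquad x_+\circ x_-=0. \tag{4.3}$$

Assume (b). For $a\in K$ and $t>0$ we have $\||x|-ta\|\le\|\pm x-ta\|$. Squaring, dividing by $t$ and letting $t\to\infty$ gives $\langle|x|\mp x,a\rangle\ge0$. Thus $x_\pm\in K^*$, and in particular $K\subseteq K^*$. Since also $\||x|\|\le\|x\|$,

$$0\le4\langle x_+,x_-\rangle=\||x|\|^2-\|x\|^2\le0.$$

For $x\in K^*$ we now get $0\le\langle x,x_-\rangle=-\|x_-\|^2$, so $x\in K$. Hence $K=K^*$, and (4.3) is the Moreau decomposition of $x$. If $x,y\in K$ are orthogonal, its uniqueness gives $(x-y)_+=x$ and $(x-y)_-=y$. So $x\circ y=0$, and (4.2) holds.

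Assume (c). By Lemma 2.2(c), the conditions $x\circ y=0$ and $\langle x,y\rangle=0$ agree on $K\times K$. Hence $\langle x_+,x_-\rangle=0$, and $K^*\subseteq K$ as above. On the connected set $\operatorname{int}K\times\operatorname{int}K$ the product never vanishes, by Lemma 2.2(a). The inner product therefore has no zero there, and it is positive at $(e,e)$. So $K\subseteq K^*$, and (4.2) holds again. □

**Corollary 4.5.** *For a Pythagorean algebra, the Jordan identity is equivalent to each of the following: $(x^2+y^2)^{1/2}$ is $1$-Lipschitz; $\Phi_{FB}$ satisfies (1.2); $K$ is self-dual.*

*Proof.* The Jordan identity implies all three. Conversely, the preceding proof, applied to the given product, shows that each of the first two implies (4.2). So does the third: since $\langle x_+,x_-\rangle=\langle e,x_+\circ x_-\rangle=0$, self-duality makes (4.3) the Moreau decomposition.

By Lemma 4.3, $\mathcal L_x=T\mathcal L_x^\bullet$, where both $\mathcal L_x$ and $\mathcal L_x^\bullet$ are symmetric. Taking for $x$ the identity of $\bullet$ shows that $T$ is symmetric. Hence $T$ commutes with every $\mathcal L_x^\bullet$, so $(Tx)\bullet y=T(x\bullet y)$. It follows that $\mathcal L_{x\circ x}=T^2\mathcal L^\bullet_{x\bullet x}$, which commutes with $\mathcal L_x$. □

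## 5 Non-Jordan Examples

Let $\mathcal J_i=\mathbb Re+W_i$, $i=1,2$, be Pythagorean algebras, with $\|e\|=1$ and $W_i=e^\perp$. Their *amalgam* is the orthogonal direct sum $\mathcal J=\mathbb Re+W_1+W_2$, in which each $\mathcal J_i$ is a subalgebra and $W_1\circ W_2=\{0\}$.

Write $x_i$ for the orthogonal projection of $x$ on $\mathcal J_i$, and $\tau(x):=\langle e,x\rangle$. Then

$$x\circ y=x_1\circ y_1+x_2\circ y_2-\tau(x)\tau(y)e, \tag{5.1}$$

$$\langle x\circ y,z\rangle=\langle x_1\circ y_1,z_1\rangle+\langle x_2\circ y_2,z_2\rangle-\tau(x)\tau(y)\tau(z). \tag{5.2}$$

In particular (i) and (iii) hold.

**Theorem 5.1.** *The amalgam of two Pythagorean algebras is Pythagorean. It is not a Jordan algebra if $\mathcal J_1$ is a Euclidean Jordan algebra of rank at least $3$ and $\dim\mathcal J_2\ge2$.*

*Proof.* Fix $x,y\in\mathcal J$, and put

$$p_i:=x_i^2+y_i^2,\qquad t_0:=\sqrt{\tau(x)^2+\tau(y)^2}.$$

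Let $m_i\le0$ be the least $\mu$ for which $p_i+\mu e$ is a square in $\mathcal J_i$. For $\mu\ge m_i$ define, within $\mathcal J_i$,

$$a_i(\mu):=(p_i+\mu e)^{1/2},\qquad\sigma_i(\mu):=\tau(a_i(\mu)).$$

The function $\sigma_i$ is continuous. For $\mu>m_i$ it is smooth, with $\sigma_i'=\frac12\langle e,\mathcal L_{a_i}^{-1}e\rangle>0$.

Let $\mu\ge0$, and let $(\alpha,\beta,\delta)$ be a unit vector. By Lagrange's identity, $p_i+\mu e-(\alpha x_i+\beta y_i+\delta\sqrt\mu\,e)^2$ is a sum of squares. Apply Lemma 2.2(b), then $\tau$, and maximize over $(\alpha,\beta,\delta)$. This gives

$$\sigma_i(\mu)\ge\sqrt{t_0^2+\mu}\qquad(\mu\ge0).$$

So $\sigma_i$ has an inverse $\mu_i$ on $[t_i,\infty)$, where $t_i:=\sigma_i(m_i)$, and

$$\mu_i(t)\le t^2-t_0^2\qquad\text{for } t\ge t_*:=\max\{t_0,t_1,t_2\}. \tag{5.3}$$

Consider $G(t):=\mu_1(t)+\mu_2(t)-t^2+t_0^2$. By (5.3), $G\le\min\{\mu_1,\mu_2\}$. Hence $G(t_*)\le0$, whichever of $t_0,t_1,t_2$ equals $t_*$. On the other hand, $t^2=\tau(a_i)^2\le\|a_i\|^2=\tau(p_i)+\mu_i(t)$, so $G(t)\to\infty$.

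Given $\varepsilon>0$, let $t>t_*$ be the largest solution of $G(t)=\varepsilon$. Then $G'(t)\ge0$. With $a_i:=a_i(\mu_i(t))$ and $h_i:=\langle e,\mathcal L_{a_i}^{-1}e\rangle^{-1}$, this says that $h_1+h_2\ge t$.

Put $a:=a_1+a_2-te$. By (5.1), $a^2=x^2+y^2+\varepsilon e$. For every $v\in\mathcal J$, the Cauchy–Schwarz inequality gives $\langle v_i,\mathcal L_{a_i}v_i\rangle\ge h_i\tau(v)^2$. So, by (5.2),

$$\langle v,\mathcal L_av\rangle\ge(h_1+h_2-t)\tau(v)^2\ge0.$$

Thus $a\in K$. Since $\|a\|^2=\|(x,y)\|^2+\varepsilon$, a limit point as $\varepsilon\to0$ is a root of $x^2+y^2$ in $K$.

For the last assertion, a Jordan frame of $\mathcal J_1$ contains an idempotent $c$ with $0<\tau(c)\le\frac13$. It acts on $W_2\neq\{0\}$ as the scalar $\tau(c)$. In a Jordan algebra, the only possible eigenvalues of $\mathcal L_c$ are $0,\frac12,1$ [5]. □

For instance, take $\mathbb R^p$ and $\mathbb R^q$ with coordinatewise products and uniform weights. The interior of the cone of their amalgam consists of the pairs of positive vectors that have the same arithmetic mean and whose harmonic means add up to more than that mean.

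Next we show that the constant $1$ in Theorem 4.1 cannot be increased.

**Proposition 5.2.** *Let $\mathcal A_\theta$ be the commutative algebra with orthonormal basis $e,f,g$ and*

$$f^2=e+\theta f,\qquad g^2=e,\qquad f\circ g=0.$$

*It is Pythagorean. The Lipschitz constant $\gamma_\theta$ of $(x^2+y^2)^{1/2}$ satisfies $\gamma_\theta>1$ for $\theta\ne0$, and $\gamma_\theta\to1$ as $\theta\to0$.*

*Proof.* The algebra is an amalgam of two associative Euclidean Jordan algebras of dimension $2$. For $x=f+g$ we have $[\mathcal L_x,\mathcal L_{x^2}]g=-\theta f$. So $\gamma_\theta>1$ for $\theta\ne0$ by Corollary 4.5. The algebra $\mathcal A_0$ is the Jordan algebra of the second-order cone.

If $\det\mathcal L_x\ne0$, then $x^2+y^2\in\operatorname{int}C$. So $a=(x^2+y^2)^{1/2}$ is interior almost everywhere. By Theorem 3.2 and homogeneity, $\gamma_\theta$ is the supremum of the norms of the transposed Jacobians

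$$H:=(\mathcal L_x\mathcal L_a^{-1},\ \mathcal L_y\mathcal L_a^{-1})$$

over the points with $a\in\operatorname{int}K$ and $\|a\|=1$. Take any sequence of such points with $\theta\to0$. Passing to subsequences, we may assume that all bounded quantities below converge.

Let $\lambda>0$ be the least eigenvalue of $\mathcal L_a$. If $\lambda\not\to0$, then $H$ tends to a transposed Jacobian in $\mathcal A_0$, which has norm at most $1$.

Suppose $\lambda\to0$, and put $c:=a-\lambda e\in\partial K$. Since $c^2\in\partial C$, there is a unit vector $k\in K$ with $\langle k,c^2\rangle=0$. Then $c\circ k=0$. In the limit, $c$ and $k$ have the form $(e\pm d)/\sqrt2$ for a unit vector $d\perp e$. Each of $\mathcal L_c,\mathcal L_k$ then has eigenvalues $0,1/\sqrt2,\sqrt2$.

Write $x=\alpha c+\lambda\xi$ and $y=\beta c+\lambda\eta$ with $\xi,\eta\perp c$. Pairing $x^2+y^2=a^2$ with $k$ gives

$$\langle\xi,\mathcal L_k\xi\rangle+\langle\eta,\mathcal L_k\eta\rangle=\langle k,e\rangle\to1/\sqrt2. \tag{5.4}$$

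So $\xi,\eta$ are bounded and $\alpha^2+\beta^2\to1$. With $\zeta:=\alpha\xi+\beta\eta$, expanding $x^2+y^2=a^2$ gives $c\circ\zeta-c\in\mathbb Rc^2+O(\lambda)$. In the limit $c\circ\zeta\in\mathbb Rc$, and hence $\zeta\in\mathbb Rk$.

Now $Hk=(k\circ\xi,k\circ\eta)$. On $k^\perp$ the operator $\mathcal L_a^{-1}$ stays bounded, while $\mathcal L_x-\alpha\mathcal L_a$ and $\mathcal L_y-\beta\mathcal L_a$ tend to $0$. The limit of $H$ therefore acts on $k^\perp$ as the isometry $w\mapsto(\alpha w,\beta w)$. In the limit we also have $\langle Hk,Hw\rangle=\langle k\circ\zeta,w\rangle=0$ for $w\perp k$, and $\|Hk\|^2\le1$ by (5.4). So the limit has norm $1$. □

**Example 5.3.** Condition (iii) cannot be omitted in Section 3. On $\mathbb R^3$, the quadratic map $Q(x)=(x_1^2,\ x_2^2-2x_1x_3,\ x_3^2)$ is injective on $K=\mathbb R^3_+$. The equation $Q(a)=Q(x)+Q(y)$ is solved in $K$ by

$$a_1=\sqrt{x_1^2+y_1^2},\quad a_3=\sqrt{x_3^2+y_3^2},\quad a_2=\sqrt{x_2^2+y_2^2+2(a_1a_3-x_1x_3-y_1y_3)}.$$

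This is the classical spectral factorization of an even quartic polynomial. It defines a Pythagorean sum, so $K$ is a root cone by Lemma 4.2. But $(1,0,-t)\oplus0=(1,2\sqrt t,t)$ for $t>0$, so the sum is not Lipschitz, although $K$ is a symmetric cone.

**Example 5.4.** Neither (P1) nor (P3) can be omitted in Theorem 4.1. On $\mathbb R^n$, $n\ge2$, let $\oplus$ be the coordinatewise sum $\sqrt{x_i^2+y_i^2}$. Let $x^\downarrow$ list the numbers $|x_i|$ in decreasing order. The operation $(x\oplus y)^\downarrow$ satisfies (P2) and (P3), while $x^\downarrow\oplus y^\downarrow$ satisfies (P1) and (P2). Both are nonexpansive, but their cone $\{a_1\ge\dots\ge a_n\ge0\}$ is not self-dual.

## 6 Final Remarks

Among Pythagorean algebras, the two Lipschitz theorems of [11] always hold, whereas (1.2) and the constant $1$ single out the Jordan case. In the other cases the FB function still describes complementarity between $K$ and $K^*$. Indeed, for $x,y\in K$ the equation $x\circ y=0$ is equivalent to $\langle x,y^2\rangle=0$. Lemmas 2.2 and 2.3 therefore give

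$$x\in K,\ s\in K^*,\ \langle x,s\rangle=0\iff s=y^2\text{ and }\Phi_{FB}(x,y)=0\text{ for some }y.$$

Two questions remain. The proof of Theorem 3.2 gives no explicit value of $\gamma$; is there a bound polynomial in $n$ and $M$? Corollary 4.5 assumes that square roots exist; does self-duality of (2.1) alone force the Jordan identity in a unital algebra satisfying (i) and (iii)?
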